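# Barrier Functions Are Nearly Sample-Optimal Certificates of Closed-Loop Safety under a Conservative Lipschitz Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box system is commonly certified safe by choosing a barrier function and checking it at samples, with a Lipschitz bound filling the gaps. We ask whether some other method could use far fewer samples. We consider discrete-time closed loops on a cube, observed in Gaussian noise of any positive variance, with a known Lipschitz bound $L\ge1$ that is at least four times the true constant. For every such system, we show that the least expected number of samples used by any randomized adaptive certifier equals, up to a dimensional constant and one logarithmic factor, the infimum of an explicit integral over barrier functions. The logarithm cannot be removed in any dimension $n\ge2$. Given an accurate model, a near-minimizer of the integral is obtained from a minimum cut in a graph of dyadic cubes. This yields a model-free algorithm that is optimal up to the same factors as the error probability tends to zero.

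## I. Introduction

Barrier functions reduce safety over an infinite horizon to a one-step inequality. When the dynamics can only be evaluated, this inequality is checked at finitely many states and extended by Lipschitz continuity. Existing schemes use random samples [2], [3], trees of cubes [4], or adaptive meshes [5]. Mulagaleti and Del Prete [1] showed that, for a discrete-time control barrier function with a fixed feedback, the samples may become sparser as the level of the function decreases. They posed the choice of levels as a sample minimization problem, and left tighter probabilistic bounds and certified-by-construction synthesis for future work.

Behind these questions lies a more basic one: *how many samples does it take to establish that a given system is safe?* The answer could be much smaller than the cost of checking any barrier function. A certifier might simulate trajectories, reason over several steps, or run a statistical test that never produces an invariant set.

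The closest results do not settle this. Converse theorems [6] and duality arguments [7] give the existence of barrier functions, but do not compare their sampling cost with that of other methods. The lower bounds of [8] are worst-case bounds for estimating finite-time reachable sets. Instance-dependent bounds are known for certified Lipschitz optimization [9]. Zhao [10] recently removed their logarithmic gap, treated Gaussian noise, and showed that randomization saves only a constant factor there. That problem corresponds to checking *one given* barrier function, which a single bump in the dynamics can invalidate. Such a bump need not make the system unsafe. An unsafe system may differ from the true one by many small, coordinated changes along an arbitrarily long trajectory.

Our main contribution is a lower bound for all certifiers that matches the cost of the best barrier function, system by system, up to a dimensional constant and a logarithm (Theorem 1). It assumes a fixed feedback, Gaussian observation noise, and a Lipschitz bound $L\ge\max\{1,4\,\mathrm{Lip}(f)\}$. The proof constructs a barrier function from the places where the certifier samples. We also show that, given an accurate model, the cheapest barrier function is found within a dimensional constant by a minimum cut, and we give an algorithm that needs no model (Theorem 2). Finally, in contrast with [10], we show that the logarithmic saving does occur, in every dimension $n\ge2$ and for suitably large $L$ (Proposition 6).

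Several tools are borrowed. Enclosing the images of cubes in balls is standard, see [4]. Shortening a pseudo-orbit to turn it into an orbit is an idea from connecting lemmas [11]. The change of measure is in the tradition of [12], and viewing a randomized test as a fractional certificate goes back to [13]. Threshold rounding is a classical route to the max-flow min-cut theorem [14]. Counting cells by integrating a local length scale is familiar from mesh generation [15] and from [9].

## II. Problem Statement

We consider the closed loop
$$x^+=f(x):=\mathbf f(x,u(x)),\qquad x\in D:=[0,1]^n,$$
under a fixed feedback $u$. Norms are Euclidean, and $B(x,r)$ is a closed ball. We are given an unsafe set $X_{\rm u}\supseteq\mathbb R^n\setminus D$, a nonempty compact set $X_{\rm s}\subseteq D\setminus X_{\rm u}$ of initial states, and a bound $L\ge1$. Let $\mathcal F_L$ be the class of $L$-Lipschitz maps $D\to\mathbb R^n$, and assume $f\in\mathcal F_L$. A map is *safe* if no trajectory from $X_{\rm s}$ reaches $X_{\rm u}$. Throughout, $C$ and $c$ denote positive constants that depend only on $n$.

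A *certifier* run on $g\in\mathcal F_L$ chooses points $z_1,z_2,\ldots\in D$ and observes
$$y_t=g(z_t)+\sigma\xi_t,$$
where $\sigma>0$ and the $\xi_t$ are independent standard Gaussian vectors. Its choices may depend on past observations and on an independent random seed. It may stop, after $N$ samples, and declare success or failure. We fix $\theta\in(0,1/10]$.

**Definition 1.** A certifier is *sound* if $\mathbb P_g(\text{success})\le\theta$ for every unsafe $g\in\mathcal F_L$. The *sample complexity* $N^\star(f)$ is the infimum of $\mathbb E_fN$ over sound certifiers with $\mathbb P_f(\text{success})\ge1/2$.

The certifier may be designed for $f$. A lower bound on $N^\star(f)$ therefore holds even if a perfect, but untrusted, model is available.

**Definition 2.** A *barrier function* for $f$ is a 1-Lipschitz $h:\mathbb R^n\to\mathbb R$ such that, with $S(0):=\{x:h(x)\le0\}$,
$$h\le0\ \text{on }X_{\rm s},\qquad h>0\ \text{on }X_{\rm u},\qquad h\circ f<0\ \text{on }S(0).$$

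The set $S(0)\subseteq D$ is then invariant, so $f$ is safe. The decay condition $h\circ f\le(1-\alpha)h-\delta$ of [1], with $\alpha\in[0,1]$ and $\delta>0$, implies the third requirement.

To a barrier function we attach the *resolution*
$$w_h(x):=\max\{h(x),\,-h(f(x))/L\},\qquad x\in D.$$
It is positive and 1-Lipschitz on $D$. On $S(0)$, it is the radius over which one exact evaluation certifies invariance. Define
$$\lambda:=\ln\frac1\theta,\qquad s^2:=\frac{\sigma^2\lambda}{L^2},\qquad \varphi(r):=1+\frac{s^2}{r^2},\qquad \psi(r):=\frac{\varphi(r)}{r^n}.$$
About $\varphi(r)$ repeated samples determine a value of $f$ to accuracy $Lr$. The function $\psi$ is decreasing, with $\psi(2r)\le\psi(r)/2$ and $\psi(r/a)\le a^{n+2}\psi(r)$ for $a\ge1$. The *cost* of $h$ and the optimal cost are
$$H(h):=\int_D\psi(w_h(x))\,dx,\qquad H^\star(f):=\inf_hH(h),\tag{1}$$
with $\inf\emptyset=\infty$. When $s\le\min_Dw_h$, as for a precise simulator, $H(h)$ is within a factor two of $\int_Dw_h^{-n}$.

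**Problem 1.** (**Synthesis**) Find a barrier function whose cost is comparable to $H^\star(f)$. (**Verification**) Compare $H^\star(f)$ with $N^\star(f)$.

## III. Synthesis problem

Fix a depth $J\ge1$, and consider all closed dyadic subcubes of $D$ of levels $0,\ldots,J$. A cube $Q$ of level $j$ has center $z_Q$ and diameter $d_Q=\bar d_j:=\sqrt n\,2^{-j}$. A *model* assigns a vector $m_Q\in\mathbb R^n$ to each cube. It is *accurate* if $\|m_Q-f(z_Q)\|\le Ld_Q/2$ for all $Q$, and *exact* if $m_Q=f(z_Q)$ for all $Q$. Put
$$Y_Q:=B(m_Q,2Ld_Q).$$

A *path* is a sequence of cubes $Q_0,\ldots,Q_{T-1}$, of arbitrary levels, such that $Q_0$ meets $X_{\rm s}$ and each $Q_{t+1}$ meets $Y_{Q_t}$. It is an *escape path* if $Y_{Q_{T-1}}$ meets $X_{\rm u}$. A *cut* is a set $\mathcal C$ of cubes of levels less than $J$ that contains a cube of every escape path. Its capacity is
$$\operatorname{cap}(\mathcal C):=\sum_{Q\in\mathcal C}\varphi(d_Q).$$
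One can think of a cut as the set of cubes to be subdivided. Since $L\ge1$, the ball $Y_D$ is not contained in $D$. Hence $D$ alone is an escape path, and it belongs to every cut.

**Proposition 1.** *Let $h$ be a barrier function for $f$. If the model is accurate and $3\bar d_J<\min_Dw_h$, then there is a cut of capacity at most $CH(h)$.*

*Proof.* Let $\mathcal C:=\{Q:w_h(z_Q)\le3d_Q\}$, which has no cube of level $J$. Suppose that $Q\notin\mathcal C$ meets $S(0)$. Then $h(z_Q)\le d_Q/2$, so $h(f(z_Q))<-3Ld_Q$, and
$$Y_Q\subseteq B(f(z_Q),5Ld_Q/2)\subseteq S(0).$$
By induction, all balls $Y_Q$ along a path avoiding $\mathcal C$ lie in $S(0)$. Thus $\mathcal C$ is a cut.

If $x\in Q\in\mathcal C$, then $d_Q\ge w_h(x)/4$. Almost every $x$ lies in exactly one cube of each level. Summing a geometric series gives
$$\operatorname{cap}(\mathcal C)=n^{n/2}\int_D\sum_{Q\in\mathcal C:\,x\in Q}\psi(d_Q)\,dx\le2n^{n/2}\int_D\psi(w_h/4)\le CH(h).\qquad\blacksquare$$

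For the converse, take any model and any cut $\mathcal C$. Let $S_{\mathcal C}$ be the union of $X_{\rm s}$ and of all balls $Y_Q$ such that $Q$ lies on a path avoiding $\mathcal C$. This set is compact and disjoint from $X_{\rm u}$. Its signed distance function
$$h_{\mathcal C}(x):=\operatorname{dist}(x,S_{\mathcal C})-\operatorname{dist}(x,\mathbb R^n\setminus S_{\mathcal C})$$
is 1-Lipschitz and has zero sublevel set $S_{\mathcal C}$. Call $Q$ a *leaf* if it meets $S_{\mathcal C}$, is not in $\mathcal C$, and has all its strict dyadic ancestors in $\mathcal C$. Every leaf has a parent in $\mathcal C$, so
$$\sum_{Q\text{ leaf}}\varphi(d_Q)\le2^{n+2}\operatorname{cap}(\mathcal C).\tag{2}$$

**Proposition 2.** *(i) The function $h_{\mathcal C}$ is a barrier function for every $g\in\mathcal F_L$ satisfying*
$$\|g(z_Q)-m_Q\|\le Ld_Q\quad\text{for all leaves }Q.\tag{3}$$
*(ii) If the model is accurate, then $h_{\mathcal C}$ is a barrier function for $f$, and $H(h_{\mathcal C})\le C\operatorname{cap}(\mathcal C)$.*

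*Proof.* The leaves cover $S_{\mathcal C}$: descend through nested cubes containing a given point, and stop at the first one outside $\mathcal C$. This happens by level $J$. Each leaf $Q$ starts or extends a path avoiding $\mathcal C$, so $Y_Q\subseteq S_{\mathcal C}$.

Under (3), $g(Q)\subseteq B(m_Q,3Ld_Q/2)$. Hence $h_{\mathcal C}\circ g\le-Ld_Q/2$ on each leaf $Q$, which proves (i).

For an accurate model, $f(Q)\subseteq B(m_Q,Ld_Q)$. Therefore $w:=w_{h_{\mathcal C}}$ is at least $d_Q$ on each leaf $Q$. Given $x\in D$, take a nearest point $x'\in S_{\mathcal C}$ and a leaf $Q\ni x'$. Set $a:=\|x-x'\|$ and $r:=a+d_Q$. Since $w(x)\ge a$ and $w(x)\ge d_Q-a$, we have $w(x)\ge r/3$.

Let $P$ be the smallest strict ancestor of $Q$ with $2d_P\ge r$. It exists because $r\le2\sqrt n$. Either $P$ is the parent of $Q$, or minimality gives $d_P<r$. In both cases $d_P\le2r$. Thus $P\in\mathcal C$, $x\in B(z_P,3d_P)$, and $w(x)\ge d_P/6$. It follows that
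$$H(h_{\mathcal C})\le\sum_{P\in\mathcal C}\operatorname{vol}B(z_P,3d_P)\,\psi(d_P/6)\le C\operatorname{cap}(\mathcal C).\qquad\blacksquare$$

Suppose that $H^\star(f)<\infty$, the model is accurate, and $J$ is large enough. By Propositions 1 and 2, a cut of minimum capacity gives a barrier function of cost at most $CH^\star(f)$. Once the graph is built, this is a minimum vertex cut problem, solvable in time polynomial in the number of cubes. The optimization here ranges over all barrier functions, whereas [1, Sec. IV-C] optimizes the levels of a given one.

## IV. Verification problem

### A. Verification framework

Given a model and a cut, we test (3) as follows. Let $\kappa:=32n(1+\log_2(4n))$. At each leaf $Q$, take batches $b=1,2,\ldots$ of $\lceil\kappa b\varphi(d_Q)\rceil$ fresh samples at $z_Q$, until a batch mean lies within $3Ld_Q/4$ of $m_Q$. Declare success when all leaves have passed. We call this the *leaf test*.

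**Proposition 3.** *If $g\in\mathcal F_L$ violates (3), the leaf test succeeds on $g$ with probability at most $\theta$. In particular, it is sound. If the model is accurate, the test succeeds on $f$ almost surely, and $\mathbb E_fN\le C\operatorname{cap}(\mathcal C)$.*

*Proof.* A union bound over coordinates shows that the mean $\bar y$ of $k$ samples at $z$ satisfies
$$\mathbb P_g(\|\bar y-g(z)\|>r)\le2n\exp\!\big(-kr^2/(2n\sigma^2)\big).\tag{4}$$
So batch $b$ at $Q$ has error exceeding $Ld_Q/4$ with probability at most $\theta^b/2$. A leaf violating (3) passes only after such an error, and $\sum_b\theta^b/2\le\theta$. Soundness follows from Proposition 2(i).

For an accurate model, a batch on $f$ fails only after such an error, hence with probability at most $1/20$. The expected number of samples at $Q$ is at most
$$\sum_{b\ge1}(\kappa b\varphi(d_Q)+1)\,20^{1-b}\le C\varphi(d_Q).$$
Now apply (2). $\blacksquare$

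### B. Sample complexity bounds

Fix an arbitrary sound certifier with $\mathbb P_f(\text{success})\ge1/2$ and $\bar N:=\mathbb E_fN<\infty$. Its *sampling measure*
$$\mu(A):=\mathbb E_f\sum_{t\le N}\mathbf 1\{z_t\in A\}$$
has total mass $\bar N$. We first show that $\mu$ must detect every unsafe system.

**Proposition 4.** *For every unsafe $g\in\mathcal F_L$,*
$$I(g):=\int_D\min\Big\{1,\frac{\|g-f\|^2}{L^2s^2}\Big\}\,d\mu\ \ge\ \frac1{60}.$$

*Proof.* Work under $\mathbb P_f$, and put $v_t:=(g(z_t)-f(z_t))/\sigma$. Let $E$ be the event that the certifier succeeds and
$$\sum_{t\le N}\min\{1,\|v_t\|^2/\lambda\}<1/4.$$
This sum has mean $I(g)$, so Markov's inequality gives $\mathbb P_f(E)\ge1/2-4I(g)$.

Set $V:=\sum_{t\le N}\|v_t\|^2$ and $Z:=\sum_{t\le N}\langle v_t,\xi_t\rangle$. On $E$ no term of the sum above is truncated, so $V<\lambda/4$. The likelihood ratio of $g$ to $f$ is $e^{Z-V/2}$, whence
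$$\mathbb E_f[\mathbf 1_Ee^{Z-V/2}]=\mathbb P_g(E)\le\theta.$$
Also $\mathbb E_fe^{-Z-V/2}\le1$, since this variable is a stopped nonnegative martingale that starts at one. By the Cauchy–Schwarz inequality,
$$\theta^{1/8}\,\mathbb P_f(E)\le\mathbb E_f[\mathbf 1_Ee^{-V/2}]\le\theta^{1/2}.$$
Thus $1/2-4I(g)\le\theta^{3/8}<0.43$, which proves the claim. $\blacksquare$

Next we turn escape paths into unsafe systems. A path may visit nearly the same state twice and require incompatible successors, so it cannot be interpolated directly. We remove such returns while keeping the perturbation local at every scale. We use Kirszbraun's theorem [16]: a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant. Write $B_Q:=B(z_Q,385d_Q)$.

**Proposition 5.** *Suppose $\mathrm{Lip}(f)\le L/4$. For every escape path $Q_0,\ldots,Q_{T-1}$ of the exact model, there is an unsafe $g\in\mathcal F_L$ such that*
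$$\|g(x)-f(x)\|\le16L\max_{t<T}d_{Q_t}\mathbf 1_{B_{Q_t}}(x),\qquad x\in D.\tag{5}$$

*Proof.* Choose $x_0\in X_{\rm s}\cap Q_0$, points $x_t\in Y_{Q_{t-1}}\cap Q_t$ for $0<t<T$, and $x_T\in Y_{Q_{T-1}}\cap X_{\rm u}$. Define
$$\rho(x):=\max_{t<T}\big(48d_{Q_t}-\|x-x_t\|/8\big)_+.$$
This function is $1/8$-Lipschitz. For $t<T$ we have $\rho(x_t)>0$ and
$$\|x_{t+1}-f(x_t)\|\le3Ld_{Q_t}\le L\rho(x_t)/16.\tag{6}$$

Set $i_0:=0$. While $i_k<T$, let $j_k$ be the *largest* $j<T$ with $\|x_j-x_{i_k}\|\le\rho(x_{i_k})$, and set $i_{k+1}:=j_k+1$. Since $j_k\ge i_k$, the procedure ends with $i_K=T$ for some $K$. Write $a_k:=x_{i_k}$, and $e_k:=a_{k+1}-f(a_k)$ for $k<K$. Using (6) at $j_k$, together with $\rho(x_{j_k})\le9\rho(a_k)/8$, we obtain
$$\|e_k\|\le\Big(\frac9{128}+\frac14\Big)L\rho(a_k)\le\frac L3\rho(a_k).\tag{7}$$

Let $k<l<K$ and $r:=\|a_k-a_l\|$. Since $j_k<i_l<T$, the maximality of $j_k$ gives $\rho(a_k)<r$. Hence $\rho(a_l)\le9r/8$, and (7) yields
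$$\|e_k-e_l\|\le17Lr/24.$$
Extend $a_k\mapsto e_k$ to a $17L/24$-Lipschitz map $\tilde e$ on $\mathbb R^n$. Let $e(x)$ be the projection of $\tilde e(x)$ onto $B(0,L\rho(x)/3)$. Projection onto a centered ball is 1-Lipschitz in the point and in the radius, so
$$\mathrm{Lip}(e)\le17L/24+L/24=3L/4.$$

Thus $g:=f+e$ belongs to $\mathcal F_L$. By (7), $e(a_k)=e_k$, so $a_0,\ldots,a_K$ is a trajectory of $g$ from $X_{\rm s}$ to $X_{\rm u}$. Finally, $\|e\|\le L\rho/3$, and the $t$-th term defining $\rho$ is at most $48d_{Q_t}$ and vanishes outside $B_{Q_t}$. This gives (5). $\blacksquare$

We can now prove the main result.

**Theorem 1.** *In the setting of Section II, $N^\star(f)\le CH^\star(f)$.*

*Suppose also that $\mathrm{Lip}(f)\le L/4$. If some sound certifier succeeds on $f$ with probability at least $1/2$ using $\bar N<\infty$ samples in expectation, then $f$ has a barrier function $h$ with*
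$$H(h)\le C\bar N\ln(2+\bar N/s^2).\tag{8}$$
*Consequently, under this assumption, $N^\star(f)$ and $H^\star(f)$ are either both infinite or satisfy*
$$\frac{c\,H^\star(f)}{\ln\big(2+H^\star(f)/s^2\big)}\ \le\ N^\star(f)\ \le\ C\,H^\star(f).\tag{9}$$

*Proof.* The upper bound follows from Propositions 1 and 3, applied to the exact model.

For (8), set $A:=2\cdot60\cdot512$. Let $J\ge1$ be the smallest depth with $\varphi(\bar d_J)\ge A\bar N$. Since $\varphi(\bar d_j)\ge s^24^j/n$,
$$J\le C\ln(2+\bar N/s^2).\tag{10}$$
In the exact model of depth $J$, give each cube of level less than $J$ the length
$$\ell_Q:=A\,\mu(B_Q)/\varphi(d_Q),$$
and give the cubes of level $J$ length zero.

*Step 1: every escape path has total length at least one.* Take $g$ from Proposition 5. By (5) and the inequality $\min\{1,d^2/s^2\}\le2/\varphi(d)$,
$$\min\Big\{1,\frac{\|g-f\|^2}{L^2s^2}\Big\}\le512\max_t\frac{\mathbf 1_{B_{Q_t}}}{\varphi(d_{Q_t})}.$$
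Bound the maximum by $1/\varphi(\bar d_J)$ plus the sum of the terms of level less than $J$. Integrating against $\mu$ and using Proposition 4 gives
$$\frac2A\le\frac{\bar N}{\varphi(\bar d_J)}+\frac1A\sum_t\ell_{Q_t}\le\frac1A+\frac1A\sum_t\ell_{Q_t}.$$

*Step 2: each level of the resulting distance defines a cut.* Let $\pi(Q)$ be the least total length of a path ending at $Q$, counting $Q$ itself, with $\pi(Q)=\infty$ if there is no such path. For $\gamma\in(0,1]$, put
$$\mathcal C_\gamma:=\{Q:\ \pi(Q)-\ell_Q<\gamma\le\pi(Q)\}.$$
This set contains no cube of level $J$. Along an escape path,
$$\pi(Q_0)=\ell_{Q_0},\qquad\pi(Q_{t+1})\le\pi(Q_t)+\ell_{Q_{t+1}}.$$
Every path ending at $Q_{T-1}$ is an escape path, so $\pi(Q_{T-1})\ge1$ by Step 1. The first cube with $\pi(Q_t)\ge\gamma$ therefore exists and belongs to $\mathcal C_\gamma$. Hence $\mathcal C_\gamma$ is a cut.

*Step 3: one of these cuts is cheap.* A cube $Q$ belongs to $\mathcal C_\gamma$ for a set of $\gamma$ of measure at most $\ell_Q$. At each dyadic level, a point lies in at most $C$ of the balls $B_Q$. Thus
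$$\int_0^1\operatorname{cap}(\mathcal C_\gamma)\,d\gamma\le\sum_Q\ell_Q\varphi(d_Q)\le CJ\bar N.$$
Some $\mathcal C_\gamma$ has capacity at most $CJ\bar N$. Proposition 2(ii) and (10) now give (8).

For the lower bound in (9), the case $\bar N\ge H^\star(f)$ is immediate. Otherwise, replace $\bar N$ by $H^\star(f)$ inside the logarithm in (8). Then take the infimum over certifiers. $\blacksquare$

**Remark 1.** Bound (8) contains no horizon, decay rate, or regularity parameter of the invariant set. It applies to multi-step certificates, abstractions, scenario programs and trajectory-based tests whenever they are sound in the sense of Definition 1. By (2), each can be replaced by a one-step Lipschitz check at no more than $C\bar N\ln(2+\bar N/s^2)$ fixed locations.

### C. Certification algorithm

The upper bound in Theorem 1 uses a model to decide where to sample. We now learn this model. At depth $J$ there are at most $K_J:=2^{nJ+1}$ cubes. Let $m_Q$ be the mean of
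$$\big\lceil8n\sigma^2\ln(16nK_J)/(Ld_Q)^2\big\rceil$$
samples at $z_Q$. By (4), this model is accurate with probability at least $7/8$. Denote its total number of samples by $M(J)$. This number does not depend on $\theta$.

**Algorithm 1** (synthesis with certification). *Input:* $X_{\rm s},X_{\rm u},L,\sigma,\theta$. For $k=1,2,\ldots$, using fresh samples:

1. Learn a model at the largest depth $J\ge1$ with $M(J)\le2^k$. Skip the round if there is no such depth.
2. Compute a cut $\mathcal C$ of minimum capacity. Skip the round if there is no cut.
3. Run the leaf test with $2^{-k}\theta$ in place of $\theta$, for at most $2^k$ samples.
4. If it succeeds, declare success and return $h_{\mathcal C}$.

**Theorem 2.** *On every system in $\mathcal F_L$, Algorithm 1 returns an invalid barrier function with probability at most $\theta$. Suppose that $f\in\mathcal F_L$ has a barrier function $h$, and put*
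$$\underline w:=\min_Dw_h,\qquad W:=\underline w^{-n}\big(1+\sigma^2/(L\underline w)^2\big).$$
*Then the algorithm stops almost surely on $f$, and*
$$\mathbb E_fN\le C\big(H(h)+W\ln W\big).\tag{11}$$

*Proof.* Conditionally on its model, round $k$ returns an invalid function with probability at most $2^{-k}\theta$, by Propositions 2 and 3. Summing over $k$ proves the first claim.

Since $h>0$ outside $D$, we have $h\ge-1/2$. Evaluating $w_h$ on $X_{\rm s}$ gives $\underline w\le1/2$, so $W\ge2$. The smallest $J_0\ge1$ with $3\bar d_{J_0}<\underline w$ satisfies $M(J_0)\le CW\ln W$.

Suppose that $2^k\ge M(J_0)$ and that the model of round $k$ is accurate. Proposition 1 gives $\operatorname{cap}(\mathcal C)\le CH(h)$. Replacing $\theta$ by $2^{-k}\theta$ multiplies $\varphi$ by at most $1+k/\lambda$. As $H(h)\le\lambda W$, the untruncated leaf test has expected length at most $C(H(h)+kW)$.

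Choose $k_0$, with $2^{k_0}\le C(H(h)+W\ln W)$, so that for all $k\ge k_0$ the number $2^k$ exceeds both $M(J_0)$ and eight times this bound on the length. By Markov's inequality, each such round succeeds with probability at least $3/4$, whatever happened earlier. Round $k$ uses at most $2^{k+1}$ samples. Hence
$$\mathbb E_fN\le\sum_{k\le k_0}2^{k+1}+\sum_{j\ge1}4^{-j}2^{k_0+j+1}\le6\cdot2^{k_0}.\qquad\blacksquare$$

The search term $W\ln W$ may dominate at moderate confidence, but it does not depend on $\theta$. Fix $\sigma$, and a system that has a barrier function and satisfies $\mathrm{Lip}(f)\le L/4$. As $\theta\to0$, we have $s\to\infty$ and
$$H^\star(f)/s^2\to\Phi:=\inf_h\int_Dw_h^{-(n+2)}.$$
Theorems 1 and 2 then give
$$\frac{c\,\Phi}{\ln(2+\Phi)}\le\liminf_{\theta\to0}\frac{N^\star(f)}{s^2}\le\limsup_{\theta\to0}\frac{\mathbb E_fN_{\rm Alg.\,1}}{s^2}\le C\Phi.$$
In this limit, one algorithm is nearly optimal on all such systems, even against certifiers designed for each of them.

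## V. Examples

### A. A slow contraction

Let $n\ge2$, let $o$ be the center of $D$, and take
$$f(x)=o+(1-\delta)(x-o),\qquad 0<\delta\le1/2,$$
with $L=4$, $X_{\rm s}=B(o,1/8)$ and $X_{\rm u}=\mathbb R^n\setminus D$.

The function $h(x)=\|x-o\|-1/4$ satisfies $h\circ f=(1-\delta)h-\delta/4$. Hence $w_h\ge c(\delta+|h|)$, and radial integration gives $H(h)\le C\delta\psi(\delta)$.

Conversely, let $h$ be any barrier function. Every line through $X_{\rm s}$ parallel to the first axis contains a zero of $h$ in $D$. Since $\|f(x)-x\|\le C\delta$, we have $w_h\le C\delta$ on a segment of length $\delta$ of each such line inside $D$. Thus $H(h)\ge c\delta\psi(\delta)$.

Therefore $H^\star(f)$ has order $\delta^{1-n}(1+s^2/\delta^2)$. With geometrically spaced levels and $\bar\alpha=1$, the rule of [1, Prop. 2] uses $O(\delta^{1-n})$ locations. By Theorem 1, no sound certifier improves on this count by more than the factor in (9).

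### B. The logarithm is necessary

Let $n\ge2$ and $p\in\{n,n+2\}$. Take $\delta>0$ small in terms of $n$, and set $\varepsilon:=\delta^4$. Let $q:\mathbb R\to[1/4,3/4]$ be onto, $\varepsilon$-periodic and $2/\varepsilon$-Lipschitz, and equal to $3/4$ on half of each period. Define
$$b(v):=\min\{1,(v-3/4)_+/\delta\}^p,$$
$$f_1(x):=\max\{x_1-3\delta,1/8\}+b(x_2),\qquad f_j(x):=q(x_j)\quad(j\ge2).$$
With $\Gamma:=[1/4,3/4]^{n-1}$, take $X_{\rm s}=[1/8,1/2]\times\Gamma$, $X_{\rm u}=\mathbb R^n\setminus D$ and $L=12/\varepsilon$. Then $\mathrm{Lip}(f)\le1+p/\delta+2/\varepsilon\le L/4$.

**Proposition 6.** *For this system, consider either of the following regimes:*

- *(low noise) $p=n$, $\theta=1/10$ and $\sigma=\delta^2(\delta/L)^n$;*
- *(high confidence) $p=n+2$, $\sigma=1$, and $\theta$ sufficiently small in terms of $n$ and $\delta$.*

*Then $N^\star(f)$ is finite, and*
$$H^\star(f)\ge cN^\star(f)\ln(1/\delta),\qquad\ln\big(2+N^\star(f)/s^2\big)\le C\ln(1/\delta).$$
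*Thus the logarithm in (8) is of the best possible order in both regimes.*

*Proof. Step 1: all barrier functions are expensive.* Let $h$ be a barrier function. Let $a\in[1/2,1]$ be maximal such that $[1/8,a]\times\Gamma\subseteq S(0)$. Take $x\in[a-1/8,a]\times\Gamma$ with $q(x_2)=3/4$, and put
$$\tau:=a-x_1+6\delta,\qquad r:=\delta\tau^{1/p}\ge\delta^{3/2}.$$
We claim that $|h(f(x))|\le2r$. Otherwise $B(f(x),2r)\subseteq S(0)$. Given $y\in[a,a+\varepsilon]\times\Gamma$, choose
$$x_2'\in[3/4+r,\,3/4+r+\varepsilon],\qquad|x_j'-f_j(x)|\le\varepsilon\quad(j\ge3),$$
so that $q(x_j')=y_j$ for all $j\ge2$. Set $x_1':=y_1+3\delta-b(x_2')$. Since $|b(x_2')-\tau|\le p\delta^3$ and $f_1(x)=x_1-3\delta$, we have
$$\|x'-f(x)\|\le r+C\delta^3\le2r.$$
Hence $x'\in S(0)$ and $y=f(x')\in S(0)$. This contradicts the maximality of $a$.

So $w_h(x)\le2r/L$. The condition $q(x_2)=3/4$ holds on a subset of $\Gamma$ of measure at least $c$. Therefore
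$$\int_{S(0)}w_h^{-p}\ge c\Big(\frac L\delta\Big)^p\int_0^{1/8}\frac{dv}{v+6\delta}\ge c\Big(\frac L\delta\Big)^p\ln\frac1\delta.\tag{12}$$

*Step 2: all unsafe systems are easy to detect.* Let $g\in\mathcal F_L$ be unsafe. Put $\Delta:=\|g-f\|$, which is $2L$-Lipschitz, and $\Omega:=\{x\in D:\Delta(x)\ge\delta^{3/2}/2\}$. We claim that
$$\int_\Omega\Delta^{p-n}\ge c\,\delta^p/L^n.\tag{13}$$
If $\Delta(x)\ge v$ for some $v\in[\delta^{3/2},\delta]$, then $D\cap B(x,v/(4L))$ contributes at least $cv^p/L^n$ to this integral. We may therefore assume that $\Delta<\delta$ everywhere.

An unsafe trajectory $(x^t)$ of $g$ can then leave $D$ only through $x_1>1$. Before it leaves, put $P_t:=f_1(x^t)\ge1/8$ and $\beta_t:=(\Delta(x^t)/\delta)^p$. We have $P_0\le1/2$, the last $P_t$ exceeds $1-\delta$, and
$$P_{t+1}\le\max\{P_t-2\delta,1/8\}+\beta_t.$$
Each $\gamma\in[1/2,3/4]$ satisfies $P_t\le\gamma<P_{t+1}$ for some $t$. For this $t$, we have $\beta_t>2\delta$ and $\gamma\le P_t+\beta_t$.

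Group the times with $\beta_t>2\delta$ according to the interval $[k\delta,(k+1)\delta)$ that contains $P_t$. In each nonempty group, select a time $t_k$ maximizing $\beta_t$. The intervals $[k\delta,k\delta+2\beta_{t_k}]$ cover $[1/2,3/4]$. Keeping either the even or the odd $k$, we obtain $\sum_k\beta_{t_k}\ge1/16$.

At the retained points $\Delta\ge\delta^{3/2}$, and the values of $f_1$ differ pairwise by at least $\delta$. Since $\mathrm{Lip}(f_1)\le2p/\delta$, these points are $\delta^2/(2p)$-separated. The balls of radius $\Delta(x^{t_k})/(4L)\le\delta^5$ around them are therefore disjoint. Adding their contributions proves (13).

*Step 3: low noise.* By (13), $\operatorname{vol}\Omega\ge c(\delta/L)^n$. Sample once at each of $N=\lceil C(L/\delta)^n\rceil$ independent uniform points. Declare success if every observation is within $\delta^{3/2}/4$ of the value of $f$. A sample in $\Omega$ fails with probability at least $1/2$, by symmetry of the noise, so the test is sound for $C$ large enough. On $f$, it fails with probability at most $16nN\sigma^2/\delta^3<1/2$. Thus $N^\star(f)\le C(L/\delta)^n$.

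*Step 4: high confidence.* Now (13) gives $\int_D\Delta^2\ge4\eta$, where $\eta:=c\delta^{n+2}/L^n$. As $\Delta$ is $2L$-Lipschitz, there is a uniform grid of $G$ points, independent of $g$ and $\theta$, on which the average of $\Delta^2$ is at least $\eta$.

Sample each grid point $k=\lceil8\sigma^2\lambda/(\eta G)\rceil$ times. Declare success if the average squared distance between the sample means and $f$ is at most $\eta/4$. On an unsafe $g$, success requires the stacked error of the means to have a component of at least $\sqrt{\eta G}/2$ in one fixed direction. This has probability at most $\exp(-kG\eta/(8\sigma^2))\le\theta$. On $f$, the probability of success tends to one as $\theta\to0$. Hence $N^\star(f)\le Cs^2(L/\delta)^{n+2}$ for small $\theta$.

In both regimes, comparison with (12) gives the first assertion. The second follows because $N^\star(f)/s^2\le\delta^{-C}$. $\blacksquare$

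**Remark 2.** The low-noise gap also holds for the number of points in a Lipschitz cover with exact evaluations. Suppose that $S(0)$ is covered by balls $B(z_i,r_i)$ with $z_i\in D$ and $Lr_i\le-h(f(z_i))$. Then $w_h\ge3r_i/4$ on the part of the $i$-th ball in $D$, so each ball contributes at most $C$ to (12). Every such cover, for every barrier function, needs at least $c(L/\delta)^n\ln(1/\delta)$ points. The random test needs only $C(L/\delta)^n$.

## VI. Conclusions

For closed loops observed in Gaussian noise, with $L\ge\max\{1,4\,\mathrm{Lip}(f)\}$, the variational problem (1) determines the sample complexity of safety up to a dimensional constant and a logarithm. The logarithm is unavoidable for $n\ge2$. Barrier functions correspond to cuts in a multiscale graph, and every sound certifier that accepts the system supplies a fractional cut in the same graph.

The constants are not optimized and grow at least exponentially with $n$. We do not know whether the lower bound extends to all $\mathrm{Lip}(f)<L$, with constants depending on the ratio. The joint choice of the feedback, and the optimal cost of model-free search at moderate confidence, also remain open.
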